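# The price of independence in randomized experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized design draws its experiments independently from a distribution on a given pool. Existing guarantees bound the loss incurred when this distribution solves the convex relaxation. We ask how much of the loss is unavoidable: on a given pool, how many extra experiments does the *best* sampling distribution need? For E-optimal design we answer with a convex program. Its value is a lower bound for every sampling distribution, up to an explicit error term, and it is attained on every ellipsoid. On an arbitrary pool, the same program with one logarithmic factor gives an upper bound. The main tool is a sharp threshold for random matrices: for any positive definite $T$, i.i.d. vectors of the unit ball need about $\operatorname{tr}(I+T^{1/2})^2$ samples to achieve $\sum_i x_ix_i^\top\succeq T$, whatever their distribution. We also identify the dimension that governs the $1/\sqrt n$ rate, and give a lower bound for the criteria used in best arm identification.

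## 1 Introduction

In linear regression, optimal design selects experiments from a pool so that the covariance of the least squares estimator is small [1]. The problem is usually relaxed to an optimization over distributions on the pool, and the solution is then converted into a list of experiments. The conversion has a cost: matching a relaxed design with budget $t$ takes $n\ge t$ actual experiments.

For E-optimal design in dimension $d$, deterministic rounding needs no more than about $(\sqrt t+\sqrt{d-1})^2$ experiments [2]. Rizk, Colin, Thomas and Draief [3] studied the simpler strategy of sampling independently from the relaxed optimum, and bounded its loss by $O(1/\sqrt n)$. They also introduced upper and lower intrinsic dimensions to sharpen the dependence on $d$. Like later matrix concentration inequalities [4, 5], these results say when sampling succeeds.

Less is known about when it must fail. Lower bounds for E-optimal design are available for a particular pool, the edges of the complete graph [6], and related bounds hold for an adversarial online game [7]. The smallest eigenvalue of a sample has been located under regularity assumptions [8, 9], and with error terms that are small for sufficiently spread-out distributions [10, 11]. Such results cannot be optimized over all distributions. The closest distribution-free result is due to Mourtada [12]. He showed that the expected prediction variance, averaged over the sampling distribution itself, is at least $d/(n-d+1)$.

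In this paper we determine, pool by pool and up to a logarithmic factor and an explicit error term, the price $n-t$ of independent sampling. Section 2 sets the notation. Section 3 states the results, and Section 4 evaluates them on three pools. Proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Definitions and notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. A finite positive measure $\nu$ on $\mathbb R^d$ has total mass $|\nu|$ and information matrix $M(\nu)=\int xx^\top d\nu$. Given i.i.d. vectors $x_1,\dots,x_n$ with distribution $\mu$, we set $S_n=\sum_i x_ix_i^\top$. For $T\succeq0$, let
$$N(T)=\operatorname{tr}\big[(I+T^{1/2})^2\big]=\operatorname{tr}T+2\operatorname{tr}T^{1/2}+d.$$

### 2.2 Randomized design for linear regression

The pool $\mathcal X$ is a compact set, for instance a finite one, that spans $\mathbb R^d$. The least squares estimator has covariance proportional to $S_n^{-1}$, so E-optimal design maximizes $\lambda_{\min}(S_n)$.

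We rescale $\mathcal X$ so that $\max_\mu\lambda_{\min}(M(\mu))=1$, and denote a maximizing distribution by $\mu_E^\star$. The relaxed design with budget $t>0$ then has smallest eigenvalue $t$. Let $n^\star(t,\delta)$ be the least $n$ for which some distribution on $\mathcal X$ satisfies
$$\mathbb P(\lambda_{\min}(S_n)\ge t)\ge1-\delta .$$
We call $n^\star-t\geq 0$ the *price of independence*.

The dual of the relaxation is posed on the compact convex set
$$\mathcal W=\{W\succeq0:\ x^\top Wx\le1\text{ for all }x\in\mathcal X\}.$$
By the minimax theorem, $\max_{W\in\mathcal W}\operatorname{tr}W=1$.

## 3 Sample size analysis

For $L>0$, consider the pair of convex programs
$$\Phi_L(t)=\min_{\nu:\,M(\nu)\succ tI}\Big\{|\nu|+L\operatorname{tr}\big[M(\nu)(M(\nu)-tI)^{-1}\big]\Big\}=\max_{W\in\mathcal W}\operatorname{tr}\Big[\big(\sqrt L\,I+(tW)^{1/2}\big)^2\Big],\tag{1}$$
where $\nu$ ranges over measures on $\mathcal X$. Their equality is Lemma B.1. The penalty is a version of the barrier of Batson, Spielman and Srivastava [13].

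**Theorem 3.1.** *Let $t>0$ and $\varepsilon,\delta\in(0,1)$.*

1. *If $n\le(1-\varepsilon)\Phi_1(t)$, then every distribution on $\mathcal X$ satisfies*
$$\mathbb P(\lambda_{\min}(S_n)\ge t)\le2\exp\big(-\varepsilon^3\Phi_1(t)/54\big).$$
2. *Let $L=\log(d/\delta)$, let $\nu$ attain the minimum in (1), and sample from*
$$d\mu\propto\big(1+L\,x^\top(M(\nu)-tI)^{-1}x\big)\,d\nu .$$
*If $n\ge\Phi_L(t)$, then $\mathbb P(\lambda_{\min}(S_n)\ge t)\ge1-\delta$.*
3. *If $\mathcal X$ is a centered ellipsoid, then for fixed $\delta$,*
$$n^\star(t,\delta)=\Phi_1+O\big((\Phi_1\log\Phi_1)^{2/3}\big)$$
*as $\Phi_1=\Phi_1(t)\to\infty$, uniformly in $t$, $d$ and the ellipsoid.*

Every feasible $\nu$ has $|\nu|\ge t$, so $\Phi_L-t\le L(\Phi_1-t)$ for $L\ge1$. Write $\Pi=\Phi_1(t)-t$. For every pool and every $\delta\le1/e$, we obtain
$$\Pi-5\,\Phi_1^{2/3}\ \le\ n^\star(t,\delta)-t\ \le\ \Pi\log(d/\delta)+1.\tag{2}$$
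The logarithm cannot be removed in general (Section 4).

Part 2 is a short application of the matrix Laplace transform method [14], with weights in the spirit of leverage score sampling. The main contribution is the lower bound and its sharpness, which come from the following threshold.

**Theorem 3.2.** *Let $T\succ0$, $N=N(T)$ and $\varepsilon\in(0,1)$.*

1. *If $n\le(1-\varepsilon)N$, then every distribution on the unit ball satisfies*
$$\mathbb P(S_n\succeq T)\le2\exp(-\varepsilon^3N/54).$$
2. *If $n\ge(1+\varepsilon)N$, then some distribution on the unit sphere satisfies*
$$\mathbb P(S_n\succeq T)\ge1-2N\exp\big(-\sqrt{\varepsilon^3N}/59\big).$$

Thus an eigenvalue $t_j$ of the target costs $(1+\sqrt{t_j})^2$ samples. These costs add up, however the distribution couples the eigenspaces. For a scalar target, the threshold corresponds to the Bai–Yin edge [8].

Nothing is assumed about the covariance of the sample. Whitening does not help, because it replaces $T$ by a matrix that depends on the unknown distribution. Where the argument of [12] leaves one sample out, ours leaves two out and uses the positivity of the resulting kernel.

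The same argument applies to prediction variances. For a finite set $\mathcal Y$ of nonzero directions, let $f_{\mathcal Y}(S)=\max_{y\in\mathcal Y}y^\top S^{-1}y$, with value $+\infty$ for singular $S$. Let $f^\star=\inf_\mu f_{\mathcal Y}(M(\mu))$. For a finite pool, $\mathcal Y=\mathcal X$ gives G-optimal design, and differences of arms give the criterion used for best arm identification [15].

**Theorem 3.3.** *If $n\le(1-\varepsilon)(t+d)$ with $\varepsilon\in(0,1)$, then for every $\mathcal Y$ and every distribution on $\mathcal X$,*
$$\mathbb P\big(f_{\mathcal Y}(S_n)\le f^\star/t\big)\le2\exp\big(-\varepsilon^3(t+d)/27\big).$$

For $\mathcal Y=\mathcal X$, this is a high-probability counterpart of Mourtada's bound. For other $\mathcal Y$, the directions need not be related to the sampled experiments.

### 3.1 A dual approach to the dimension

We now fix the pool and let the budget grow, as in [3].

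**Definition 3.1 (Dual dimension).** The dual dimension of $\mathcal X$ is
$$r=\max\big\{(\operatorname{tr}W^{1/2})^2:\ W\in\mathcal W,\ \operatorname{tr}W=1\big\}\in[1,d].$$

By (1), $\Phi_1(t)\ge t+2\sqrt{rt}+d$, with equality for ellipsoids.

Every $W$ in the definition satisfies $\operatorname{tr}W(M(\mu_E^\star)-I)\le0$, so it is supported on the lowest eigenspace of $M(\mu_E^\star)$. Hence $r$ is at most the dimension of that eigenspace. In particular, $r$ is at most the lower intrinsic dimension of $M(\mu_E^\star)$ introduced in [3], whenever the latter is defined.

**Theorem 3.4.** *There is an absolute constant $c_0$ such that, for every pool and every $\delta\le1/2$,*
$$2\sqrt r-c_0r^{3/8}\le\liminf_{t\to\infty}\frac{n^\star(t,\delta)-t}{\sqrt t}\le\limsup_{t\to\infty}\frac{n^\star(t,\delta)-t}{\sqrt t}\le\sqrt{2r\log(d/\delta)}.$$

In our normalization, the guarantee of [3] gives the same upper bound with $r$ replaced by $\max_{x\in\mathcal X}\|x\|^2$, which is at least $d$. A finite-sample form of the lower bound is Proposition C.1. We have not tried to optimize $c_0$.

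## 4 Examples

**The ball of radius $\sqrt d$.** Here $r=d$ and $\Phi_L(t)=(\sqrt t+\sqrt{Ld})^2$. Lemma B.3 gives
$$n^\star\le\Big\lceil\big(\sqrt t+\sqrt d+\sqrt{2\log(1/\delta)}\big)^2\Big\rceil .$$
So the leading constant $2$ in Theorem 3.4 is optimal. For $t=d$, one has $n^\star=(4+o(1))d$.

**The basis $\{\sqrt d\,e_j\}$.** This pool has the same $\Phi_L$ as the ball. For $t=d$, every vector must be drawn at least once, so $n^\star$ has order $d\log d$ by the coupon collector bound. Both ends of (2) therefore occur, up to constants, for the same value of $\Pi$.

**An elongated ellipsoid.** Let $\mathcal X=\{x:\sum_jw_jx_j^2\le1\}$, with $w_j\propto j^{-2}$ and $\sum_jw_j=1$. As for the ball, $M(\mu_E^\star)=I$, but now $r\asymp\log^2d$. For $t=d$, one has $n^\star=(2+o(1))d$.

For large $d$ and $t\to\infty$, the price lies between orders $\sqrt t\log d$ and $\sqrt t\log^{3/2}d$, while the bound of [3] has order $d\sqrt{t\log d}$. Comparison with the ball shows that no function of the spectrum of $M(\mu_E^\star)$ can describe the price.

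## 5 Conclusion

For E-optimal design, the cost of sampling independently is governed by the convex program (1). Its second-order term depends on the dual solutions of the relaxation, through the dimension $r$.

Two questions remain open. The first is which pools, besides ellipsoids, avoid the logarithm in (2). The second is the best exponent in the error term $N^{2/3}$. It cannot be below $1/2$, since in dimension one $n^\star=\lceil t\rceil$ while $N=(1+\sqrt t)^2$.

## Appendix A. Converse inequalities on matrices

### A.1 Additional notations

A set $\mathcal K$ of matrices is *increasing* if $S\in\mathcal K$ and $S'\succeq S$ imply $S'\in\mathcal K$. When bounding $\mathbb P(S_n\in\mathcal K)$ from above for vectors in the unit ball, we may assume that they are unit vectors. Indeed, replacing $x$ by $x/\|x\|$, and $0$ by a fixed unit vector, can only increase $S_n$.

A *Poisson sample* of intensity $\nu=s\mu$ consists of $m\sim\mathrm{Poisson}(s)$ independent draws from $\mu$. Write $S=\sum_{i\le m}x_ix_i^\top$. For bounded measurable $F$, the Mecke formulas [16, Ch. 4] state that
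$$\mathbb E\sum_iF(x_i,S-x_ix_i^\top)=\mathbb E\int F(x,S)\,d\nu(x),$$
$$\mathbb E\sum_{i\ne j}F(x_i,x_j,S-x_ix_i^\top-x_jx_j^\top)=\mathbb E\iint F(x,y,S)\,d\nu(x)\,d\nu(y).$$

For increasing $\mathcal K$, let $P(s)=\mathbb P(S\in\mathcal K)$. A Poisson variable with integer mean $n$ has median $n$, so
$$\mathbb P(S_n\in\mathcal K)\le2P(n).\tag{3}$$

Call $i$ *pivotal* if $S\in\mathcal K$ and $S-x_ix_i^\top\notin\mathcal K$. Let $p$ be the number of pivotal indices. The first Mecke formula and differentiation of the Poisson weights give the Margulis–Russo identity
$$\mathbb Ep=\mathbb E\big[(m-s)\mathbf 1_{S\in\mathcal K}\big]=sP'(s).\tag{4}$$

A symmetric kernel is *positive* if all its finite Gram matrices are positive semidefinite. Sums, products and pointwise limits of positive kernels are positive. A bounded measurable positive kernel has a nonnegative integral against $\nu\otimes\nu$.

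### A.2 Useful lemmas

The first lemma describes the interaction of two samples. It must allow an indefinite matrix, because removing two samples can take $S$ below the target.

**Lemma A.1 (Two-point kernel).** *Let $A$ be symmetric. The kernel*
$$R(x,y)=x^\top(A+xx^\top+yy^\top)^{-1}y$$
*is positive on $U=\{x:A+xx^\top\succ0\}$. If $A\succ0$ and $q_x=x^\top A^{-1}x$, then*
$$R(x,y)-\frac{x^\top A^{-1}y}{(1+q_x)(1+q_y)}$$
*is also positive.*

*Proof.* For invertible $A$, put $g=x^\top A^{-1}y$. The Woodbury formula gives
$$R(x,y)=\frac{g}{(1+q_x)(1+q_y)-g^2}.$$
If $A\succ0$, then $g^2\le q_xq_y$, and
$$R=\sum_{k\ge0}\frac{g^{2k+1}}{(1+q_x)^{k+1}(1+q_y)^{k+1}}.$$
Each term is a positive kernel, which proves both claims. The case of singular $A\succeq0$ follows by considering $A+aI$ and letting $a\downarrow0$.

Suppose now that $A$ has a negative eigenvalue, and let $x\in U$. Since $A$ is positive definite on $x^\perp$, it has signature $(d-1,1)$. From $\det(A+xx^\top)=(1+q_x)\det A>0$ we get $a_x:=-(1+q_x)>0$.

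Choose linear coordinates $x=(x_0,x')$ in which $-g=x_0y_0-\langle x',y'\rangle$. Then $x_0^2-\|x'\|^2=1+a_x$ on $U$. Consequently
$$(-g)^{-1}=\sum_{k\ge0}\frac{\langle x',y'\rangle^k}{(x_0y_0)^{k+1}}$$
converges and is positive. This is the classical positivity of $1/\cosh$ of the hyperbolic distance [17].

The reverse Cauchy–Schwarz inequality gives $g^2\ge(1+a_x)(1+a_y)>a_xa_y$. Hence $R=\sum_{k\ge0}(a_xa_y)^k(-g)^{-2k-1}$ is positive. ∎

The next lemma turns this positivity into a constraint on the sample size. The cutoff enters in product form, as in the IMS localization formula for Schrödinger operators, so that only its first differences appear.

**Lemma A.2.** *Consider a Poisson sample of unit vectors, and let $T_0$ and $C$ be symmetric matrices. Let $\psi$ be a measurable nondecreasing function of $S$, with values in $[0,1]$, that vanishes unless $S\succeq T_0+cI$ for some fixed $c>0$. When $\psi=\psi(S)>0$, set*
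$$G=(S-T_0)^{-1},\qquad h_{ij}=x_i^\top Gx_j,\qquad k_{ij}=\langle x_i,x_j\rangle h_{ij},$$
$$D_i=\psi(S)-\psi(S-x_ix_i^\top),\qquad\rho_i=h_{ii}+x_i^\top GCx_i-1,$$
$$Q=m-d-\operatorname{tr}T_0-2\operatorname{tr}C+\operatorname{tr}\big[(C^2-T_0)G\big].$$
*Then, with the integrand read as zero when $\psi=0$,*
$$\mathbb E\Big[\psi^2Q+2\psi\sum_iD_i\rho_i+\sum_{i\ne j}D_iD_jk_{ij}\Big]\ge0.\tag{5}$$
*Moreover, $0\preceq k\preceq\|h\|I$, and $h$ has the same nonzero eigenvalues as $G^{1/2}SG^{1/2}$.*

*Proof.* Put $A=S-T_0$, $B=T_0+C$ and $l_i=x_i^\top GBx_i$. Since $S-B=A-C$,
$$\sum_{i,j}k_{ij}-2\sum_il_i+\operatorname{tr}BGB=\operatorname{tr}(A-C)G(A-C)=m-\operatorname{tr}T_0-2\operatorname{tr}C+\operatorname{tr}C^2G.$$
Also $\sum_ik_{ii}=\operatorname{tr}GS=d+\operatorname{tr}T_0G$. Therefore
$$Q=\sum_{i\ne j}k_{ij}-2\sum_il_i+\operatorname{tr}BGB,$$
and for each $i$,
$$\sum_{j\ne i}k_{ij}-l_i=x_i^\top G(A-C)x_i-h_{ii}=-\rho_i.$$
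With $\psi_i=\psi-D_i$, the integrand of (5) is thus
$$\sum_{i\ne j}\psi_i\psi_jk_{ij}-2\psi\sum_i\psi_il_i+\psi^2\operatorname{tr}BGB.$$

Write $\psi^x=\psi(S+xx^\top)$, and let $R$ be the kernel of Lemma A.1 for the matrix $A$. By the Mecke formulas, the left side of (5) is the expectation of
$$\iint\psi^x\psi^y\langle x,y\rangle R(x,y)\,d\nu\,d\nu-2\psi\int\psi^x\,x^\top(A+xx^\top)^{-1}Bx\,d\nu+\psi^2\operatorname{tr}BA^{-1}B.\tag{6}$$
Terms with a vanishing weight are read as zero. All integrands are bounded because $c>0$.

We show that (6) is nonnegative for every $S$. If $A$ is not positive definite, then $\psi=0$ and only the double integral remains. Since $\psi^x>0$ implies $x\in U$, this integral is nonnegative by Lemma A.1.

If $A\succ0$, let $Y=\int\psi^x(1+q_x)^{-1}xx^\top d\nu$. We use the second claim of Lemma A.1 and the identity $x^\top(A+xx^\top)^{-1}=x^\top A^{-1}/(1+q_x)$. They show that (6) is at least
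$$\operatorname{tr}(Y-\psi B)A^{-1}(Y-\psi B)\ge0.$$

Finally, $k$ is the entrywise product of $h\succeq0$ with a Gram matrix of unit diagonal. The Schur product theorem, applied to $h$ and to $\|h\|I-h$, gives $0\preceq k\preceq\|h\|I$. The last claim holds because $h$ is the Gram matrix of the vectors $G^{1/2}x_i$. ∎

### A.3 Lower bounds

*Proof of Theorem 3.2, part 1.* Let $\mathcal K=\{S\succeq T\}$ and $\psi=\mathbf 1_{\mathcal K}$, so that $D_i$ indicates whether $i$ is pivotal. Take
$$\kappa=3/\varepsilon,\qquad T_0=(1-1/\kappa)T,\qquad C=T_0^{1/2}.$$
The resolvent cancels in $Q$, leaving $Q=m-N_0$ with $N_0=N(T_0)\in[(1-\varepsilon/3)N,\,N]$.

On $\mathcal K$ we have $S-T_0\succeq S/\kappa\succeq C^2/\kappa$. Hence $\|h\|\le\kappa$ and $CGC\preceq\kappa I$, and Cauchy–Schwarz gives $|x_i^\top GCx_i|\le\kappa$. With sums taken over pivotal indices,
$$2\sum_i\rho_i+\sum_{i\ne j}k_{ij}\le\sum_i(2h_{ii}+2\kappa-2)+\kappa p-\sum_ih_{ii}\le(4\kappa-2)p.$$
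Together with (4) and (5), this yields
$$(N_0-s)P(s)\le4\kappa\,sP'(s).$$

We may assume $P(n)>0$. Integrating from $n$ to $N_0$ and using $P(N_0)\le1$, we get
$$-\log P(n)\ge\frac{(N_0-n)^2}{8\kappa N_0}\ge\frac{\varepsilon^3N}{54}.$$
The result follows from (3). ∎

*Proof of Theorem 3.1, part 1.* Let $W\in\mathcal W$ be positive definite. The vectors $W^{1/2}x_i$ lie in the unit ball, and $\lambda_{\min}(S_n)\ge t$ implies $W^{1/2}S_nW^{1/2}\succeq tW$. Apply Theorem 3.2 with $T=tW$. Positive definite matrices are dense in $\mathcal W$, so we may let $N(tW)$ tend to $\Phi_1(t)$. ∎

*Proof of Theorem 3.3.* We first consider unit vectors, a matrix $C\succ0$ with $\operatorname{tr}C=t$, and the increasing set
$$\mathcal K=\{S\succ0:\operatorname{tr}C^2S^{-1}\le t\}.$$
On $\mathcal K$ we have $S\succeq C^2/t$, so Lemma A.2 applies with $T_0=0$ and $\psi=\mathbf 1_{\mathcal K}$. Here $\|h\|=1$ and $Q\le m-N$, where $N=t+d$.

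Let $Z$ be the sum of $x_ix_i^\top$ over pivotal indices. Then $\operatorname{tr}ZGZ=\sum_{i,j}D_iD_jk_{ij}\le p$, so $\operatorname{tr}ZGC\le\sqrt{pt}$ by Cauchy–Schwarz. With sums taken over pivotal indices,
$$2\sum_i\rho_i+\sum_{i\ne j}k_{ij}\le\sum_ih_{ii}-p+2\sqrt{pt}\le2\sqrt{pt}.$$

Assume $P>0$ and put $\Lambda=sP'(s)/P(s)$. By (4), (5) and Cauchy–Schwarz, $N-s\le\Lambda+2\sqrt{t\Lambda}$. For $s\le N$, this forces $\Lambda\ge(N-s)^2/(9N)$. Integrating from $n$ to $N$ and using (3), we obtain
$$\mathbb P(S_n\in\mathcal K)\le2\exp\big(-(N-n)^3/(27N^2)\big).\tag{7}$$

We now reduce the theorem to (7). By the minimax theorem, some $B$ in the convex hull of $\{yy^\top:y\in\mathcal Y\}$ satisfies $\operatorname{tr}BM(\mu)^{-1}\ge f^\star$ for all $\mu$ with $M(\mu)\succ0$.

For $a>0$, let $B_a=B+aI$. Let $M=M(\mu_a)$ minimize $\operatorname{tr}B_aM^{-1}$, with minimum $\alpha\ge f^\star$. The first-order condition says that $W=M^{-1}B_aM^{-1}/\alpha$ belongs to $\mathcal W$.

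For $t'<t$, put $C=t'W^{1/2}MW^{1/2}$. Then $\operatorname{tr}C=t'$ and
$$\operatorname{tr}C^2(W^{1/2}S_nW^{1/2})^{-1}=t'^2\operatorname{tr}(B_aS_n^{-1})/\alpha .$$
So (7), with $N=t'+d$, bounds the probability of $\{S_n\succ0,\ \operatorname{tr}B_aS_n^{-1}\le f^\star/t'\}$. As $a\downarrow0$, these events increase to a set containing $\{f_{\mathcal Y}(S_n)\le f^\star/t\}$. Finally, let $t'\uparrow t$. ∎

## Appendix B. Matching sampling distributions

### B.1 Arbitrary pools

**Lemma B.1.** *The two programs in (1) have the same value. If $\nu$ is a minimizer, then $W=Lt\,(M(\nu)-tI)^{-2}$ is a maximizer.*

*Proof.* With $A=M(\nu)-tI$, the first objective equals $|\nu|+Ld+Lt\operatorname{tr}A^{-1}$. For $W\in\mathcal W$,
$$|\nu|\ge\operatorname{tr}WM(\nu)=t\operatorname{tr}W+\operatorname{tr}WA,$$
and Cauchy–Schwarz gives
$$\operatorname{tr}WA+Lt\operatorname{tr}A^{-1}\ge2\sqrt{Lt}\operatorname{tr}W^{1/2}.$$
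Hence the minimum is at least the maximum.

A minimizer exists by weak compactness of the sublevel sets. At a minimizer, set $W=LtA^{-2}$. Adding mass at $x$ shows that $x^\top Wx\le1$, and rescaling $\nu$ shows that $|\nu|=\operatorname{tr}WM(\nu)$. Both inequalities above are then equalities. ∎

Let $\varphi(a)=a/(1-e^{-a})$, with $\varphi(0)=1$. For $a\ge0$, one has $\varphi(a)\le1+a$ and $\varphi(a)\le1+a/2+a^2/12$.

**Lemma B.2.** *Let $M(\nu)\succ tI$ and $\Theta=L(M(\nu)-tI)^{-1}$. Let $w(x)\ge\varphi(x^\top\Theta x)$ and $n_0=\int w\,d\nu$. If $d\mu=w\,d\nu/n_0$ and $n\ge n_0$, then $\mathbb P(\lambda_{\min}(S_n)<t)\le de^{-L}$.*

*Proof.* Put $z=\Theta^{1/2}x$ and $V=\Theta^{1/2}M(\nu)\Theta^{1/2}$. Since $\exp(-zz^\top)=I-zz^\top/\varphi(\|z\|^2)$,
$$\mathbb E\exp(-zz^\top)\preceq I-V/n_0\preceq\exp(-V/n_0).$$
For independent symmetric matrices $X_i$, Lemma 3.5.1 of [14] states that
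$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$
Combining this with the operator monotonicity of the logarithm,
$$\mathbb P(\lambda_{\min}(S_n)<t)\le\mathbb E\operatorname{tr}\exp\big(t\Theta-\Theta^{1/2}S_n\Theta^{1/2}\big)\le\operatorname{tr}\exp(t\Theta-V)=de^{-L}.\qquad∎$$

*Proof of Theorem 3.1, part 2.* Take $w(x)=1+x^\top\Theta x$ in Lemma B.2. Then $n_0=\Phi_L(t)$. ∎

### B.2 Ellipsoids

**Lemma B.3.** *Let $z_1,\dots,z_m$ be independent and uniform on the unit sphere of $\mathbb R^b$. If $a,u>0$ and $\sqrt m\ge\sqrt b\,(1+\sqrt a)+u$, then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iz_iz_i^\top\Big)<a\Big)\le e^{-u^2/2}.$$

*Proof.* Let $\Gamma$ be an $m\times b$ standard Gaussian matrix whose rows have directions $z_i$. Its least singular value $\sigma$ is $1$-Lipschitz, and $\mathbb E\sigma\ge\sqrt m-\sqrt b$ by Gordon's theorem [18, Theorem 5.32]. Gaussian concentration gives
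$$\mathbb Ee^{-u\sigma}\le\exp\big(-u(\sqrt m-\sqrt b)+u^2/2\big).$$
The map $A\mapsto\exp(-u\sqrt{\lambda_{\min}(A)})$ is convex on positive semidefinite matrices, and $\mathbb E[\Gamma^\top\Gamma\mid z_1,\dots,z_m]=b\sum_iz_iz_i^\top$. By Jensen's inequality, the same bound holds with $\sigma$ replaced by $\big(b\,\lambda_{\min}(\sum_iz_iz_i^\top)\big)^{1/2}$. Markov's inequality concludes. ∎

*Proof of Theorem 3.2, part 2.* Set $\gamma=\varepsilon/15$, $\Lambda=\gamma^{3/2}\sqrt N$ and $u=\sqrt{2\Lambda}$. We bound the failure probability by $2Ne^{-\Lambda}$, so we may assume $\Lambda\ge\log(2N)$.

Group the eigenvectors of $T$ by the value of $k=\lceil\gamma^{-1}\log(1+\sqrt{t_j})\rceil$, where $t_j$ is the eigenvalue. If group $k$ has $b_k$ members, put $N_k=b_ke^{2k\gamma}$. Then $\sum_kN_k\le e^{2\gamma}N$. The number $J$ of nonempty groups satisfies
$$J\le d\le N,\qquad J\le1+\frac{\log N}{2\gamma}\le\frac{2\Lambda}{\gamma}.$$
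For each nonempty group, let $n_k=(\sqrt{N_k}+2u)^2$. By Minkowski's inequality,
$$\Big(\sum_kn_k\Big)^{1/2}\le e^\gamma\sqrt N+2u\sqrt J\le(1+6\gamma)\sqrt N\le\sqrt n.$$

To draw a sample, choose group $k$ with probability proportional to $n_k$, then draw a uniform unit vector in its span. The number $m_k$ of draws in group $k$ is binomial with mean at least $n_k$. By the scalar Chernoff bound, $\sqrt{m_k}\ge\sqrt{N_k}+u$ except with probability $e^{-\Lambda}$.

Conditionally on such an $m_k$, apply Lemma B.3 with $1+\sqrt a=e^{k\gamma}$. It shows that $S_n$ dominates $T$ on this block, except with probability $e^{-\Lambda}$. Both matrices are block diagonal, so a union bound finishes the proof. ∎

*Proof of Theorem 3.1, part 3.* If $\mathcal X=\{x:x^\top W_0x\le1\}$, then $\mathcal W=\{0\preceq W\preceq W_0\}$ and $\Phi_1(t)=N(tW_0)$. The map $x\mapsto W_0^{1/2}x$ turns the design problem into that of Theorem 3.2 with $T=tW_0$. Apply both parts with $\varepsilon$ equal to a large multiple of $N^{-1/3}(\log N)^{2/3}$. ∎

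## Appendix C. A dual approach to the dimension

When $t\to\infty$ on a fixed pool, the error $N^{2/3}$ hides the term $2\sqrt{rt}$. To recover this term, we use a continuous cutoff in Lemma A.2.

**Proposition C.1.** *Let $T\succ0$, $\tau=\operatorname{tr}T^{1/2}$ and $\eta\in(0,1]$, and assume $\tau\ge2d/\eta$. If $n\le\operatorname{tr}T+(2-\eta)\tau$, then every distribution on the unit ball satisfies*
$$\mathbb P(S_n\succeq T)\le10^6\,\eta^{-4}\sqrt{\operatorname{tr}T}\,/\,\tau .$$

*Proof.* We may assume that the vectors have unit norm. Let $N=N(T)$, $\nu=n\mu$ and $M=M(\nu)$. Since $\operatorname{tr}T\ge\tau^2/d\ge2\tau\ge4d$, we have $n\le N\le\frac94\operatorname{tr}T$.

*Step 1: the mean.* Let $J=(I+T^{1/2})^{-1}$. If $S_n\succeq T$, then
$$\operatorname{tr}JS_n\le n-\operatorname{tr}(I-J)T\le3\tau.$$
The left side is a sum of independent $[0,1]$-valued variables, with mean $\operatorname{tr}JM$. If $\operatorname{tr}JM\ge6\tau$, Chebyshev's inequality bounds the probability by $4/\operatorname{tr}JM\le1/\tau$, and we are done. Otherwise,
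$$\operatorname{tr}M^{1/2}\le(\operatorname{tr}JM)^{1/2}(\operatorname{tr}J^{-1})^{1/2}\le3\tau.$$

*Step 2: the cutoff.* Put $\zeta=\eta/32$ and $H=\zeta(T^{1/2}+M^{1/2})$, so that $\operatorname{tr}H\le4\zeta\tau$. For a Poisson sample of intensity $\nu$, define
$$\ell(S)=\min_{v^\top Hv=1}v^\top(S-T)v,\qquad\psi=\min\{1,(1+\ell)_+\}.$$
Then $\psi=1$ if $S\succeq T$, and $\psi>0$ implies $S\succ T-H$. If $v$ attains the minimum, adding a point $x$ increases $\psi$ by at most $\langle x,v\rangle^2$.

Let $\beta=\int\langle x,v\rangle^4d\nu$ and $Z=\int\langle x,v\rangle^2xx^\top d\nu$. By Cauchy–Schwarz, $\|Zy\|^2\le\beta\,y^\top My$ for every $y$. Thus $Z^2\preceq\beta M$, and so $Z\preceq\sqrt\beta\,M^{1/2}$. Since $\beta=v^\top Zv$, we get $\beta\le(v^\top M^{1/2}v)^2\le\zeta^{-2}$. The first Mecke formula then gives
$$\mathbb E\|D\|^2\le\zeta^{-2}.\tag{8}$$

*Step 3: the positivity inequality.* Apply Lemma A.2 with $T_0=T-2H$ and $C=T^{1/2}$. When $\psi>0$, we have $G\preceq H^{-1}$, so
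$$Q=m-N+2\operatorname{tr}H+2\operatorname{tr}HG\le m-N+8\zeta\tau+2d\le m-n-\eta\tau/4.$$

Let $K=CGC$ and $F=\sqrt N/\zeta$. Then $K\preceq C/\zeta$, so $\|I+K\|_F\le F$. From $S\preceq G^{-1}+C^2$ we obtain $\|h\|_F\le\|I+K\|_F\le F$, and
$$\sum_i(x_i^\top GCx_i)^2\le\operatorname{tr}CGSGC\le\operatorname{tr}K+\operatorname{tr}K^2\le F^2.$$
Since $D_i\ge0$, the last two terms in (5) sum to at most $4F\|D\|+F\|D\|^2$. Using (8) and $\mathbb E|m-n|\le\sqrt N$,
$$\frac{\eta\tau}{4}\,\mathbb E\psi^2\le\sqrt N\,(1+4\zeta^{-2}+\zeta^{-3})\le2\sqrt N\,\zeta^{-3}.$$
By (3), $\mathbb P(S_n\succeq T)\le2\,\mathbb E\psi^2\le24\cdot32^3\,\eta^{-4}\sqrt{\operatorname{tr}T}/\tau$. ∎

*Proof of Theorem 3.4.* For the lower bound, let $W$ attain $r$, and set $\eta=(4\cdot10^6)^{1/4}r^{-1/8}$.

Suppose first that $\eta\le1$. Apply Proposition C.1 in the range of $W$, to the vectors $W^{1/2}x_i$ and the target $T=tW$. Here $\operatorname{tr}T=t$ and $\tau=\sqrt{rt}$. For large $t$, every $n\le t+(2-\eta)\sqrt{rt}$ therefore has success probability at most $1/4$.

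If $\eta>1$, we use $n^\star\ge t$. In both cases the lower limit is at least $(2-2\eta)\sqrt r$, as required.

For the upper bound, let $L=\log(d/\delta)$. Let $\nu$ and $W_t$ be optimal for $\Phi_{L/2}(t)$, as in Lemma B.1. Then
$$t\le\Phi_{L/2}(t)=t\operatorname{tr}W_t+\sqrt{2Lt}\operatorname{tr}W_t^{1/2}+Ld/2.$$
Since $\mathcal W$ is compact and $\operatorname{tr}W_t\le1$, this forces $\operatorname{tr}W_t\to1$. Hence $\limsup\operatorname{tr}W_t^{1/2}\le\sqrt r$.

The matrix of Lemma B.2 is $\Theta=\sqrt{2L/t}\,W_t^{1/2}$. So $a(x)=x^\top\Theta x$ is $O(t^{-1/2})$ uniformly on $\mathcal X$, while $|\nu|=O(t)$. Taking $w=\varphi(a)$ gives
$$n_0\le\int\Big(1+\frac a2+\frac{a^2}{12}\Big)d\nu=\Phi_{L/2}(t)+O(1)\le t+\sqrt{2Lrt}+o(\sqrt t).$$
By Lemma B.2, $n^\star(t,\delta)\le\lceil n_0\rceil$. ∎
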